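# A Cubic Threshold for the Learning Speed and the Tracking Ability of Hierarchical Structure Learning Automata in a Random Tree Environment

Claude

*Autonomous unpublished manuscript*

**Abstract**—A hierarchy of learning automata with $N$ levels receives one noisy response for each path it chooses. The mean response is additive along the path. The automata carry independent, identically distributed, bounded and centered weight vectors, each redrawn with probability $\varepsilon\ge0$ per trial. For $H$ trials, put $x=\min(H,1/\varepsilon)/N^3$. For a fixed number of actions per automaton and a fixed nondegenerate weight law, and under a noise condition that includes binary responses, it is shown that the best attainable gain over blind choice tends to zero if and only if $x\to0$. It tends to the limiting gain of the optimal path if and only if $x\to\infty$. For $C/N^2\le x\le1$ the best gain is of exact order $x^{1/4}$. For $x\to\infty$ with $\log x\le N^{1/7}$, the least regret per trial is asymptotic to $\chi/\log^2x$, with an explicit constant $\chi$. The limits apply to every learner, and a learning algorithm attaining them is given.

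**Index Terms**—Branching random walk, hierarchical structure learning automata (HSLA), nonstationary environment, speed of learning, tracking.

## I. INTRODUCTION

Since the work of Tsetlin [1], learning automata have been judged by how fast they learn and by how well they follow a changing environment [2]. Thathachar and Ramakrishnan [3] arranged automata in a tree to cope with large action sets. Simha and Kurose [4] compared recent rewards to cope with change. Baba and Mogami [5] combined the two ideas. They studied environments in which one path remains the best at all times, and left other nonstationary environments for future work.

Behind these algorithms lies a quantitative question. How many trials does a hierarchy with $r^N$ paths need, and how fast may the environment change before tracking becomes impossible?

Existing regret bounds for trees do not answer this question. Those for adversarial rewards [6] or Gaussian tree priors [7] become informative only after a number of trials that grows exponentially with the depth. Those of [8] rely on the variation of the rewards decaying with the depth.

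More is known when the weights on a random tree are fixed and can be read exactly, one at a time. Karp and Pearl [9] and Aldous [10] found nearly optimal paths with $O(N)$ readings. Pemantle [11] related the cost of this search to a survival probability, which Gantert, Hu, and Shi [12] then evaluated. Keeping the $W$ best nodes at each level loses an amount of order $1/\log^2W$ per level. Brunet and Derrida [13] predicted this law, and Bérard and Gouéré [14] proved it (see also [15]).

A hierarchy of automata cannot read the weights. It sees one noisy response to a whole path, to which each level contributes about $1/N$. One decision therefore takes about $N^2$ trials, and $N$ successive decisions take about $N^3$. However, every trial passes through all the levels, so one might hope to learn many levels at once.

In this paper, we show that the order $N^3$ cannot be improved in the random environment of Section III, under the noise condition (1). We also determine the best attainable reward on both sides of this threshold, in the ranges stated in Theorem 3, for stationary and nonstationary environments alike. The inverse square logarithm and its constant come from the noiseless theory [11]–[14]. To our knowledge, the cubic threshold, the fourth-root law below it, and the sharp law above it under noisy responses are new. The main tool is an inequality valid for every adaptive learner on a tree (Lemma 4).

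## II. BASIC MODEL OF A LEARNER IN AN UNKNOWN ENVIRONMENT

At each trial $t=1,\dots,H$, a learner chooses an action $w(t)$ and receives a response $\beta(t)\in[0,1]$. The action may be any function of the earlier responses and of a private random seed. We place no restriction on memory or computation.

Action $w$ has a mean $\mu_w(t)\in[1/4,3/4]$. Given all the means and the past, $\beta(t)$ has density $q(\cdot\mid\mu_{w(t)}(t))$ with respect to a fixed measure, where $q(\cdot\mid\mu)$ has mean $\mu$. We assume that, for a constant $\Gamma>0$,

$$q(\beta\mid\mu)\le(1+\Gamma|\mu-\mu'|)\,q(\beta\mid\mu')\qquad(\mu,\mu'\in[1/4,3/4]).\tag{1}$$

The *gain* at trial $t$ is $E\{\beta(t)\}-1/2$. The *average gain* is its average over the $H$ trials.

*Remark 1:* Binary responses (the P-model) satisfy (1) with $\Gamma=4$. S-model responses with densities proportional to $e^{a\beta}$ on $[0,1]$ also satisfy it. Condition (1) is used only in the impossibility results.

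## III. HIERARCHICAL STRUCTURE LEARNING AUTOMATA IN A RANDOM TREE ENVIRONMENT

### A. The Hierarchy

Fix $r\ge2$. A *node* is a string $u$ over $\{1,\dots,r\}$ of length $|u|\le N$. Each node with $|u|<N$ holds an automaton $Z_u$, whose $i$th action leads to the node $ui$. The actions of the whole system are the $r^N$ paths from the top to the bottom.

### B. The Environment

Each $Z_u$ carries an unknown weight vector $\xi_u(t)=(\xi_{u,1}(t),\dots,\xi_{u,r}(t))\in[-1/4,1/4]^r$. Let $X_u(t)$ be the sum of the weights of the actions leading from the top to $u$. The mean response to the path $w$ is

$$\mu_w(t)=\tfrac12+X_w(t)/N.\tag{2}$$

Initially the vectors are independent with a common law $F$. Between two trials, each vector is independently redrawn from $F$ with probability $\varepsilon\in[0,1)$. The case $\varepsilon=0$ is the stationary environment. We put

$$\tau=\min(H,1/\varepsilon).$$

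We assume that every coordinate of $F$ has the law of one random variable $\xi$, with

$$E\{\xi\}=0,\qquad \Pr(\xi=\operatorname{ess\,sup}\xi)<1/r.\tag{3}$$

The coordinates of one vector may be independent or dependent. Throughout, $r$, $F$, and $\Gamma$ are fixed. The letters $c,C$ denote positive constants that depend only on them and may change from line to line.

*Remark 2:* When $\varepsilon>0$, no path remains optimal, in contrast to the environment of [5]. On the other hand, all our expectations include the random weights. They are not worst-case statements.

### C. The Optimal Path

Let $\psi(a)=\log(rE\{e^{a\xi}\})$. The function $a\psi'(a)-\psi(a)$ increases from $-\log r$ to $-\log(r\Pr(\xi=\operatorname{ess\,sup}\xi))$. By (3), it has a unique zero $\theta>0$. Put

$$v=\psi'(\theta)=\psi(\theta)/\theta,\qquad \chi=\tfrac12\pi^2\theta\psi''(\theta).$$

Since $v$ is the mean of an exponential tilt of $\xi$, we have $0<v<\operatorname{ess\,sup}\xi\le1/4$.

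Call a descending path *$\kappa$-good* if, for every $n$ up to its length, its first $n$ weights sum to at least $(v-\kappa)n$. In an infinite tree with independent vectors of law $F$, let $p(\kappa)$ be the probability that an infinite $\kappa$-good path starts at the top. We use the following theorem of Gantert, Hu, and Shi [12], whose moment assumptions hold for bounded weights and fixed $r$:

$$\log p(\kappa)\sim-\sqrt{\chi/\kappa}\qquad(\kappa\downarrow0).\tag{4}$$

The gain of the currently optimal path satisfies

$$v-CN^{-2/3}\le E\{\max_wX_w(t)\}/N\le v.\tag{5}$$

The upper bound follows from $E\{\sum_we^{\theta X_w}\}=e^{N\psi(\theta)}$ and Jensen's inequality. For the lower bound, take $\kappa=N^{-2/3}$ and a depth $j=O(N^{1/3})$ with $r^jp(\kappa)\ge N$. With probability at least $1-e^{-N}$, some node at depth $j$ starts a $\kappa$-good path.

## IV. A LEARNING ALGORITHM FOR THE HIERARCHY

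*Definition 1:* A *rollout* from $u$ is a trial that follows the path to $u$ and then takes uniformly random actions.

*Definition 2:* Time is divided into epochs of $P$ trials. A node is *fresh* if no trial of the current epoch has passed through it.

### A. Learning Algorithm

At the start of an epoch, the algorithm forgets everything and commits to the top node. It then extends the committed path by $\lfloor N/\ell\rfloor$ successive segments of $\ell$ levels. We call this the *search*. For the rest of the epoch it makes rollouts from the last committed node.

Each segment starts at the committed node $u$ and is chosen in one of two modes.

*Pairwise mode* (parameters $x\le1$ and a large constant $A$). Put

$$\ell=\lceil Ax^{-1/2}\rceil,\qquad n=\lceil AN^2/\ell\rceil,\qquad P=\lfloor xN^3/2\rfloor.$$

1) For $i=1,2$, let the *candidate* $u_i$ be reached from $u$ by action $i$ followed by $\ell-1$ actions 1. Its *probe* is obtained by changing the last action to 2.
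2) Make $n$ rollouts, each from one of the two probes, chosen by a fair coin.
3) Let $\hat Y$ be $2N/n$ times the total response from the first probe minus that from the second. Commit to $u_1$ if $\hat Y\ge0$, and to $u_2$ otherwise.

*List mode* (parameters $L$ and $0<\eta<1/4$). Put

$$b=\lceil L^{2/3}\rceil,\quad h=\lceil L^{1/2}\rceil,\quad m=\lceil L^4/b\rceil,\quad \ell=mb,$$

$$W=\lceil e^{(1-\eta)L}\rceil,\qquad P=\lfloor N^3e^L/L^3\rfloor.$$

Start from the list $B_0=\{u\}$, and perform the following stage for $k=1,\dots,m$.

1) Take all nodes $b$ levels below the members of $B_{k-1}$. Divide them into groups of $r^h$ nodes that have a common ancestor $h$ levels above.
2) In each group, choose one node uniformly at random as the probe. The other nodes are candidates.
3) Make $N^2$ rollouts from each probe. Give every candidate in its group the estimate $N(\bar\beta-1/2)$, where $\bar\beta$ is the average response.
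4) Let $B_k$ consist of the $W$ candidates with the largest estimates, or of all candidates if there are fewer.

After stage $m$, commit to a member of $B_m$ with the largest estimate.

*Remark 3:* As in [4], [5], decisions rest on the relative strength of recent rewards. Rollouts are familiar from Monte Carlo tree search [16], and the list is a beam search [14], [15]. Unlike the automata of [5], ours are coordinated, and the parameters require a lower bound on $\tau$. The list mode needs no knowledge of $F$.

*Remark 4:* Probes are discarded, so candidates and committed nodes are fresh. The weights below a fresh node are independent of what has been observed in the epoch. This is the purpose of the probes.

## V. PERFORMANCE THEOREMS

### A. The Gain of the Algorithm

A rollout from $u$ has mean $1/2+(X_u(t)+R_u(t))/N$, where $R_u(t)$ is the average of the remaining sum over all paths below $u$. For a fresh node, $R_u(t)$ is a sum of independent centered terms. The $r^i$ terms coming from $i$ levels below $u$ are bounded by $r^{-i}/4$. Hoeffding's lemma gives $E\{e^{aR_u(t)}\}\le e^{a^2/16}$. By Jensen's inequality, any average $\bar R$ of $R_u(t)$ over fixed times satisfies

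$$E\{\bar R^2\}\le1/8,\qquad \Pr(|\bar R|>y)\le2e^{-4y^2}.\tag{6}$$

The *value* of a segment is the sum of its weights at the time it is committed.

**Lemma 1:** If $A$ is large enough, $A^2/N^2\le x\le1$, and $\tau\ge xN^3$, then each segment of the pairwise mode has expected value at least $c\sqrt\ell$. The search takes at most $2xN^3/A$ trials.

*Proof:* We have $A\le\ell\le N$. The search takes at most $(N/\ell)(2AN^2/\ell)\le2xN^3/A$ trials. In particular, $\varepsilon n\le2/A$.

Let $Y=X_{u_1}(s)-X_{u_2}(s)$, where $s$ is the last trial of the comparison. This is a sum of independent, centered, bounded terms. Its variance is at least $c\ell$ and its fourth moment is at most $C\ell^2$. Hölder's inequality gives $E|Y|\ge c_0\sqrt\ell$, where $c_0>0$ does not depend on $A$.

The error $\hat Y-Y$ has four parts, with the following bounds in the $L^2$ norm.

- The sampling error is at most $2N/\sqrt n$.
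- Redraws on the two segments contribute at most $\sqrt{2\ell\varepsilon n}$.
- Replacing the candidates by their probes contributes at most 1.
- The two terms $\bar R$ contribute at most 1, by (6).

Hence $E|\hat Y-Y|\le6\sqrt{\ell/A}$. Both segments have mean zero, so the chosen one has expected value

$$\tfrac12E\{Y\operatorname{sgn}\hat Y\}\ge\tfrac12E|Y|-E|\hat Y-Y|\ge c_0\sqrt\ell/4$$

when $\sqrt A\ge24/c_0$. Here $\operatorname{sgn}0=1$. Q.E.D.

**Lemma 2:** Fix $\eta$ and put $\kappa=\chi/((1-2\eta)L)^2$. If $L$ is large enough, $L\le N^{1/7}$, and $\tau\ge e^LN^3$, then each segment of the list mode has expected value at least $\ell(v-\kappa-3L^{-3})$. The search takes at most $N^3e^{(1-\eta/2)L}$ trials.

*Proof:* A stage has at most $Wr^b\le e^{(1-\eta/2)L}$ probes, which gives the bound on the search. It also shows that the expected number of redraws on a given path during one stage is at most $e^{-\eta L/2}$. Let $t_k$ be the last trial of stage $k$.

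We first bound the errors of the estimates. For a given probe, consider three events:

- its path has at least $\lceil4/\eta\rceil$ redraws during the stage;
- its term $\bar R$ exceeds $\sqrt L$ in absolute value;
- the sampling error of its estimate exceeds $\sqrt L$ in absolute value.

Each has probability at most $2e^{-2L}$, by a union bound, (6), and Hoeffding's inequality, respectively. At any one time, the sums $X$ of a candidate and of its probe differ by at most $h/2$. Thus, with probability at least $1-6e^{-L}$,

$$|\text{estimate of }a-X_a(t_k)|\le3\sqrt L\quad\text{for every candidate }a\text{ of stage }k.\tag{7}$$

Until it is full, the list grows by a factor of at least $r^b/2\ge e^{b/2}$ per stage. Hence $|B_k|=W$ for $k\ge k_0=\lceil2L/b\rceil$.

Choose $c_1>0$ with $p_1=\Pr(\xi\ge v+c_1)>0$. For $k_0\le k<m$, a *guide* is a path from a member of $B_k$ to the last level of the segment with the following property at time $t_k$: its first $b$ weights are at least $v+c_1$, and its remainder is $\kappa$-good. The members of $B_k$ are fresh. A guide therefore exists except with probability $\exp(-Wp_1^bp(\kappa))$, and (4) gives $Wp_1^bp(\kappa)=e^{(\eta-o(1))L}$.

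For each $k$, fix the lexicographically first guide. With probability at least $1-me^{-\eta L/2}-mr^{-h}$, no vector on it or above it is redrawn before the segment ends, and none of its nodes is chosen as a probe. For large $L$, these events and (7) hold for all the stages concerned with probability at least $1-L^{-3}$. Assume that they do.

For a candidate $a$ of stage $k$, put

$$Y_k(a)=X_a(t_k)-X_u(t_k)-(v-\kappa)kb,\qquad y_k=\min_{a\in B_k}Y_k(a).$$

Then $y_{k_0}\ge-k_0b/2\ge-2L$. At every stage $k'>k$, the guide fixed at stage $k$ has $Y_{k'}\ge y_k+c_1b\ge y_k+6\sqrt L$.

If this guide is dropped from the list at stage $k'$, then (7) gives $y_{k'}\ge y_k$. If it is never dropped, then (7) shows that the committed node has $Y_m\ge y_k$. Starting from $k_0$ and repeating this alternative, we find that the committed node has $Y_m\ge-2L$.

The value is always at least $-\ell/4$. Its expectation is therefore at least $(v-\kappa)\ell-2L-\ell L^{-3}/2$, which suffices because $\ell\ge L^4$. Q.E.D.

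**Theorem 1:** In the environment of Section III, the algorithm with suitable parameters has the following average gains.

1) If $C/N^2\le x\le1$ and $\tau\ge xN^3$, the average gain is at least $cx^{1/4}$.
2) For every $\delta>0$ there is $L_0$ such that, if $L_0\le L\le N^{1/7}$ and $\tau\ge e^LN^3$, the average gain is at least $v-(1+\delta)\chi/L^2$.

*Proof:* Redraws are centered and independent of the past. So, $d$ trials after a segment is committed, the expected sum of its weights is $(1-\varepsilon)^d$ times its expected value. Also $P\le H$. Hence a search of length $S$ in each epoch occupies at most a fraction $2S/P$ of the $H$ trials.

For 1), use the pairwise mode with $A\ge32$. Since $P\ge xN^3/4$, at most half of the trials are search trials. Their gains are nonnegative, because below the committed node their paths are chosen independently of the weights there. Every other trial follows at least $N/(2\ell)$ segments, and $(1-\varepsilon)^P\ge1/2$. By Lemma 1, its gain is at least $c/\sqrt\ell$, which is of order $x^{1/4}$.

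For 2), use the list mode. The search trials form a fraction $O(L^{-3})$ of all trials. The segments cover all but a fraction $\ell/N=O(L^{-3})$ of the levels, and $(1-\varepsilon)^P\ge1-L^{-3}$. By Lemma 2, the average gain is at least $v-\kappa-O(L^{-3})$. Take $\eta$ small and then $L_0$ large. Q.E.D.

### B. Limits for Every Learner

Fix an arbitrary learner, which may know $F$, $q$, $\varepsilon$, and $H$. Fix a trial $t\le H$ and integers $0\le a<\ell$.

For each node $u$ with $|u|\equiv a\pmod\ell$ and $|u|\le N-\ell$, the *block* $u$ consists of $Z_u$ and the automata fewer than $\ell$ levels below it. Blocks are disjoint, and a path passes through at most $J=N/\ell$ of them.

Each block is given *scores* $f_{u,1},\dots,f_{u,r}\in[f_0,1]$, where $f_0>0$. They are functions of the vectors of that block at time $t$. A path that takes action $i$ at $u$ collects $f_{u,i}$. Let $\Sigma$ be the total collected by $w(t)$.

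Let $\mathcal F^u_s$ be generated by the learner's seed, the responses up to trial $s$, and the entire histories of all vectors outside block $u$. Put

$$\hat f_{u,i}(s)=E\{f_{u,i}\mid\mathcal F^u_s\},\qquad \zeta_{u,i}(s)=\frac{\hat f_{u,i}(s)}{\hat f_{u,i}(s-1)}-1.$$

Then $\hat f_{u,i}(0)=E\{f_{u,i}\}$, and the $\zeta_{u,i}(s)$ are martingale differences.

**Lemma 3:** Assume (1), and let $\Lambda=r^\ell/f_0$. For $s<t$, we have $\zeta_{u,i}(s)=0$ unless $w(s)$ passes through $u$, and

$$|\zeta_{u,i}(s)|\le\gamma_s:=\frac{\Gamma\ell}{N}\min\{1,\Lambda(1-\varepsilon)^{t-s}\}.$$

Moreover,

$$V:=\sum_{s<t}\gamma_s^2\le(\Gamma\ell/N)^2(1+\log\Lambda)\,\tau.\tag{8}$$

*Proof:* Write $E'$ for expectation given $\mathcal F^u_{s-1}$, which determines $w(s)$. Let $\mu=\mu_{w(s)}(s)$. Let $f'$ be the conditional mean of $f_{u,i}$ given the vectors of the block at time $s$. By Bayes' formula and the Markov property, if $\beta(s)=\beta$, then

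$$\hat f_{u,i}(s)-\hat f_{u,i}(s-1)=E'\left\{(f'-E'f')\left(\frac{q(\beta\mid\mu)}{E'q(\beta\mid\mu)}-1\right)\right\},$$

and $E'f'=\hat f_{u,i}(s-1)$.

If $w(s)$ avoids $u$, then $\mu$ is known and the last factor vanishes. Otherwise $\mu$ lies in a known interval of length $\ell/(2N)$. By (1), the last factor then has absolute value at most $\Gamma\ell/(2N)$.

We always have $E'|f'-E'f'|\le2E'f'$. Furthermore, the range of $f'$ has length at most the probability that some vector of the block is not redrawn between trials $s$ and $t$. This probability is at most $r^\ell(1-\varepsilon)^{t-s}$. Since $E'f'\ge f_0$, the bound on $\zeta$ follows.

Finally, $\sum_{s<t}\min\{1,\Lambda e^{-\varepsilon(t-s)}\}$ is at most $H$ and at most $(1+\log\Lambda)/\varepsilon$. This gives (8). Q.E.D.

Lemma 3 allows one trial to inform every block on its path. The next lemma, proved in the Appendix, shows that on a tree most of this information cannot be used.

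**Lemma 4:** Assume (1). Suppose that $E\{f_{u,i}\}\le\rho\le1$ for all $u,i$, and let $0<\varphi\le1$. Then

$$E\{\Sigma\}\le\rho J+C(\varphi J+\varphi^{-1}+V\varphi^{-3}).\tag{9}$$

If, in addition, $f_{u,i}$ does not depend on $i$ and $\rho\le1/e$, then

$$E\{\Sigma\}\le C(\rho+\varphi)J+C\rho(1+V)\varphi^{-4}\log^3(1/\rho).\tag{10}$$

**Theorem 2:** In the environment of Section III, assume (1). For every learner and every trial $t\le H$, the following hold.

1) If $N^{-2}\le x\le1$ and $\tau\le xN^3$, the gain is at most $Cx^{1/4}$.
2) For every $\delta>0$ there is $L_0$ such that, if $L_0\le L\le N^{1/7}$ and $\tau\le e^LN^3$, the gain is at most $v-(1-\delta)\chi/L^2$.

*Proof:* For 1), take $\ell=1$, $f_{u,i}=1/2+\xi_{u,i}(t)$, $f_0=1/4$, and $\rho=1/2$. The gain equals $E\{\Sigma\}/N-1/2$, and (8) gives $V\le CxN$. Apply (9) with $\varphi=x^{1/4}$, noting that $\varphi^{-1}\le\varphi N$.

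For 2), we count nodes that start good paths, as Pemantle [11] did for noiseless search. Fix $0<\eta<1$ and put

$$\kappa=\frac{\chi}{((1+3\eta)L)^2},\quad \kappa'=\frac{\chi}{((1+2\eta)L)^2},\quad \ell=\lceil L^4\rceil,\quad \rho=e^{-(1+\eta)L}.$$

Call a node $u$ with $|u|\le N-\ell$ *promising* if, at time $t$, it starts a $\kappa$-good path of length $\ell$.

We first bound the probability of this event. Extend the tree to infinite depth. The end of such a path lies at least $(\kappa'-\kappa)\ell$ above the line of slope $v-\kappa'$, and each further step loses at most $1/2$ against that line. Hence all extensions of the path by $j=\lfloor2(\kappa'-\kappa)\ell\rfloor$ levels are $\kappa'$-good.

Since $j$ is of order $L^2$, (4) gives $r^jp(\kappa')\ge1$ for large $L$. With conditional probability at least $1/2$, one of these extensions therefore continues to an infinite $\kappa'$-good path. Using (4) again,

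$$\Pr(u\text{ is promising})\le2p(\kappa')\le\rho/2.$$

Give block $u$ the score 1 if $u$ is promising, and $f_0=\rho/2$ otherwise. Its mean score is at most $\rho$, and (8) gives $V\le CL^{12}Ne^L$. Let $n^*$ be the number of promising nodes on $w(t)$. Applying (10) with $\varphi=L^{-3}$ to each of the $\ell$ residues $a$, we obtain

$$E\{n^*\}\le CN(L^{-3}+L^{31}e^{-\eta L}).\tag{11}$$

Now walk down $w(t)$ until fewer than $\ell$ levels remain. At a promising node, advance one level. At any other node, there is $n\le\ell$ such that the next $n$ weights sum to less than $(v-\kappa)n$; advance $n$ levels. For large $L$ we have $v-\kappa\ge0$, so this decomposition gives

$$X_{w(t)}(t)\le(v-\kappa)N+(n^*+\ell)/4.$$

By (11) and $N\ge L^7$, the gain is at most $v-\kappa+O(L^{-3})$. Take $\eta$ small and then $L_0$ large. Q.E.D.

## VI. THE CUBIC THRESHOLD

Let $G$ be the supremum of the average gain over all learners. The *least regret per trial* is $E\{\max_wX_w(t)\}/N-G$.

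**Theorem 3:** In the environment of Section III, assume (1), and let $x=\tau/N^3$.

1) If $C/N^2\le x\le1$, then $cx^{1/4}\le G\le Cx^{1/4}$.
2) If $x\to\infty$ and $\log x\le N^{1/7}$, then $v-G$ and the least regret per trial are both asymptotic to $\chi/\log^2x$.
3) As $N\to\infty$, we have $G\to0$ if and only if $x\to0$, and $G\to v$ if and only if $x\to\infty$.

*Proof:* Statements 1) and 2) follow from Theorems 1 and 2, since the error $N^{-2/3}$ in (5) is $o(1/\log^2x)$.

For 3), note that $0\le G\le v$. If $x\to0$, apply the first part of Theorem 2 with $\max(x,N^{-2})$. If $x\to\infty$, apply the second part of Theorem 1 with $L=\min(\log x,N^{1/7})$.

Conversely, along a subsequence on which $x$ is bounded away from zero, the first part of Theorem 1 bounds $G$ away from zero. Along a subsequence on which $x$ is bounded, the second part of Theorem 2, with $\delta=1/2$ and a large fixed $L$, bounds $G$ away from $v$. Q.E.D.

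Table I shows the result for $\tau=N^\alpha$. It applies both to learning from $N^\alpha$ trials in a stationary environment and to long-run tracking at the rate $\varepsilon=N^{-\alpha}$.

**TABLE I. Best average gain for $\tau=N^\alpha$, as $N\to\infty$**

| Range | Best average gain |
|---|---|
| $1<\alpha<3$ | of exact order $N^{-(3-\alpha)/4}$ |
| $\alpha=3$ | bounded away from both $0$ and $v$ |
| $\alpha>3$ | $v-(1+o(1))\,\chi/((\alpha-3)\log N)^2$ |

*Remark 5:* Suppose that the paths are presented under an unknown, uniformly random relabeling, so that the learner cannot use the hierarchy. The distinct paths it tries then form the beginning of a random list that is independent of the weights. Hoeffding's lemma bounds its gain by $\sqrt{\log H/(8N)}$. A constant gain thus needs exponentially many trials without the hierarchy, and order $N^3$ trials with it.

## VII. CONCLUSIONS

For the random additive environment of Section III with responses satisfying (1), learning speed and tracking ability are governed by the single ratio $\min(H,1/\varepsilon)/N^3$. In the ranges of Theorem 3, the best gain follows a fourth-root law below the threshold, and the least regret follows an inverse square logarithmic law above it.

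We have not determined the constant in the fourth-root law, or the limit of $G$ at a fixed value of the ratio. Environments with dependence between automata, and responses that violate (1), also remain open.

## APPENDIX

*Proof of Lemma 4:* The idea is to cover the visited blocks by a small number of descending chains, each fixed before much is known about its blocks. The path $w(t)$ can use only an initial part of each chain. We use chains at many scales, in the spirit of the chaining method, to avoid losing a factor $\log N$.

Let $z=1$ for (9), and $z=\log(1/\rho)$ for (10). For $j\ge0$, put

$$\lambda_j=2^jz/\varphi,\qquad \varphi_j=(2/3)^j\varphi,\qquad Q=1+\lambda_0^2V/2.$$

Put $K_0=0$ and $K_j=\lceil3^jz/\varphi^2\rceil$ for $j\ge1$. Then

$$\sum_{j\ge0}\varphi_j=3\varphi,\qquad \lambda_j\varphi_j=z(4/3)^j,\qquad \varphi_j^2K_j\ge z(4/3)^j\quad(j\ge1).$$

Since $z\ge1$, we also have

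$$\sum_{j\ge0}6^je^{-z(4/3)^j}\le Ce^{-z}.\tag{A.1}$$

*Step 1: The chains.* Let $U_1,\dots,U_{t-1}$ be uniform on $[0,1]$, independent of one another and of everything else. Trial $s<t$ is *$j$-selected* if $U_s\le\lambda_j^2\gamma_s^2/2$. Trial $t$ is $j$-selected for every $j$. The expected number of $j$-selected trials is at most $4^jQ$. Choose $j^*$ so large that every trial is surely $j^*$-selected, and consider $0\le j\le j^*$.

Let $\sigma_j(u)$ be the first $j$-selected trial that passes through block $u$, or $\infty$ if there is none. Then $\sigma_{j+1}(u)\le\sigma_j(u)$, and $\sigma_{j^*}(u)$ is the first visit to $u$.

The *$j$-chain* of a $j$-selected trial $s$ consists of the blocks with $\sigma_j(u)=s$, listed from the top. It is a terminal part of the sequence of blocks on $w(s)$. For a fixed $j$, the $j$-chains are disjoint.

A block is *$j$-near* if it is among the first $K_j$ blocks of a $j$-chain. A block of a $j$-chain is *settled* in that chain if it is not $j$-near but is $k$-near for every $k$ with $j<k\le j^*$. Whether this is so is determined by the variables $U$ and the paths up to trial $\sigma_j(u)$.

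Each block is settled in at most one chain. Since $K_0=0$ and trial $t$ is $0$-selected, each block on $w(t)$ is settled in exactly one.

*Step 2: Little is known about a block when it is settled.* For $k<j^*$, let $D_k(u,i)$ be the largest partial sum of $\zeta_{u,i}(s)$ that starts at $s=\sigma_{k+1}(u)$ and ends before $\min(\sigma_k(u),t)$. The empty sum is allowed.

Condition on the event that $\sigma_{k+1}(u)=s_0$ and $u$ is $(k+1)$-near. For $s_0\le s<t$, consider the process

$$\mathbf 1\{s<\sigma_k(u)\}\exp\Big(\lambda_k\sum_{s'=s_0}^{s}\zeta_{u,i}(s')\Big),$$

with initial value 1. It changes only at visits to $u$.

A visit at trial $s$ is $k$-selected with probability at least $\min(1,\lambda_k^2\gamma_s^2/2)$, independently of its response. This holds also for $s=s_0$, since conditioning on $(k+1)$-selection only raises that probability. By Lemma 3 and Hoeffding's lemma, a visit multiplies the process by a factor whose conditional mean is at most

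$$(1-\lambda_k^2\gamma_s^2/2)^+\,e^{\lambda_k^2\gamma_s^2/2}\le1.$$

The process is therefore a nonnegative supermartingale. Its maximal inequality gives, for $y\ge0$,

$$\Pr\big(D_k(u,i)>y\mid u\text{ is }(k+1)\text{-near}\big)\le e^{-\lambda_ky}.$$

Let $\Theta$ be the sum of $(D_k(u,i)-\varphi_k)^+$ over all $k<j^*$, all $i$, and all $(k+1)$-near blocks $u$. The expected number of $(k+1)$-near blocks is at most $4^{k+1}QK_{k+1}$. By (A.1),

$$E\{\Theta\}\le r\sum_k4^{k+1}QK_{k+1}\frac{e^{-\lambda_k\varphi_k}}{\lambda_k}\le\frac{CQe^{-z}}{\varphi}.\tag{A.2}$$

Suppose that $u$ is settled in the $j$-chain of trial $s$. Since $\log(1+\zeta)\le\zeta$,

$$\hat f_{u,i}(s-1)\le\min\Big\{1,\ \rho\exp\sum_{k=j}^{j^*-1}D_k(u,i)\Big\}.$$

The map $y\mapsto\min(1,\rho e^y)$ is nondecreasing and 1-Lipschitz. With $\bar\rho=\min(1,\rho e^{3\varphi})$, we obtain

$$\hat f_{u,i}(s-1)\le\bar\rho+\sum_{k=j}^{j^*-1}(D_k(u,i)-\varphi_k)^+.\tag{A.3}$$

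Every term of this sum occurs in $\Theta$, because $u$ is $(k+1)$-near for each of these $k$. Also $\bar\rho\le\min(\rho+3\varphi,\,e^3\rho)$.

*Step 3: Fluctuations along a chain.* Fix $s$ and $j$. Let $\mathcal G_0$ be generated by the seed, the variables $U$, and the responses before trial $s$. It determines whether $s$ is $j$-selected and, if so, its $j$-chain $u_1,u_2,\dots$. It also determines the indicator $a_n$ that $u_n$ is settled in this chain.

Let $f_n$ be the score that $w(s)$ collects at $u_n$. Let $\mathcal G_n$ be generated by $\mathcal G_0$ and the histories of the vectors in $u_1,\dots,u_n$. Put

$$\bar f_n=E\{f_n\mid\mathcal G_{n-1}\},\qquad M_n=\sum_{n'\le n}a_{n'}(f_{n'}-\bar f_{n'}).$$

Consider the $\mathcal G_0$-measurable event that $u_n=u$ and $w(s)$ takes action $i$ there. On this event, $\mathcal G_{n-1}$ contains no information beyond $\mathcal F^u_{s-1}$ and the independent variables $U$. Hence

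$$\bar f_n=E\{\hat f_{u,i}(s-1)\mid\mathcal G_{n-1}\}.$$

Each block is settled at most once, so Jensen's inequality and (A.3) give

$$E\Big\{\sum_{\text{chains}}\sum_na_n(\bar f_n-\bar\rho)^+\Big\}\le E\{\Theta\}.\tag{A.4}$$

By Hoeffding's lemma, $\exp(4\varphi_jM_n-2\varphi_j^2n)$ is a supermartingale. Define

$$\Omega(K)=\sup_{n>K}(M_n-\varphi_jn)^+,$$

with value zero if the chain has at most $K$ blocks. The maximal inequality gives $\Pr(\Omega(K)>y\mid\mathcal G_0)\le\exp(-4\varphi_jy-2\varphi_j^2K)$. Therefore

$$E\{\Omega(K)\mid\mathcal G_0\}\le\frac{e^{-2\varphi_j^2K}}{4\varphi_j}.\tag{A.5}$$

By (A.1), the expected sum of $\Omega(K_j)$ over all $j$-chains with $j\ge1$ is at most $CQe^{-z}/\varphi$.

*Step 4: Summation along $w(t)$.* Because the blocks lie in a tree, $w(t)$ meets each chain in an initial part, say in its first $\nu$ blocks. For a fixed $j$, these numbers $\nu$ sum to at most $J$.

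If $\nu\le K_j$, no block of $w(t)$ is settled in the chain. Otherwise,

$$\sum_{n\le\nu}a_nf_n\le\bar\rho\sum_{n\le\nu}a_n+\varphi_j\nu+\Omega(K_j)+\sum_na_n(\bar f_n-\bar\rho)^+.$$

The path $w(t)$ collects $f_n$ at every $u_n$ with $n<\nu$. At $u_\nu$ it may take a different action, which adds at most 1. Let $I$ be the total of these additions over the chains with $\nu>K_j$. Summing over all chains and using (A.2), (A.4), and (A.5), we get

$$E\{\Sigma\}\le(\bar\rho+3\varphi)J+\frac{CQe^{-z}}{\varphi}+E\{I\}+E\Big\{\sum_{0\text{-chains}}\Omega(0)\Big\}.\tag{A.6}$$

For (9), note that at most $J/K_j$ of the $j$-chains have $\nu>K_j$ when $j\ge1$. Hence

$$E\{I\}\le Q+J\sum_{j\ge1}1/K_j\le Q+\varphi J.$$

By (A.5), the last term of (A.6) is at most $Q/(4\varphi)$. Since $\bar\rho\le\rho+3\varphi$ and $Q=1+V/(2\varphi^2)$, we obtain (9).

For (10), the scores do not depend on the action, so $I=0$. Put $K=\lceil z/\varphi^2\rceil$. On each $0$-chain,

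$$\Omega(0)\le\sum_{n\le K}a_nf_n+\Omega(K).$$

By (A.4) and (A.5), the last term of (A.6) is at most

$$QK\bar\rho+E\{\Theta\}+\frac{Qe^{-2z}}{4\varphi}.$$

Now $e^{-z}=\rho$, $\bar\rho\le e^3\rho$, and $Q\le(1+V)z^2/\varphi^2$. Substituting these and (A.2) into (A.6) gives (10). Q.E.D.
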